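# The Exact Number of Attacks Needed to Secure an Adaptively Mixed Classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive smoothing combines an accurate classifier with a robust one through a learned detector. On separated data, some detector yields the clean accuracy of the first model together with the robustness of the second. Trained detectors, however, tend to fail against attacks they have not seen. This paper determines how many successful attacks it takes for such failures to stop. We assign to every class of detectors an integer $\kappa$, its *grid dimension*. Suppose that the class contains a suitable detector and that the clean distribution is known. Then a deterministic defender keeps its clean error within any prescribed $\eta$ of the accurate model's, and makes at most $\kappa$ mistakes in total that the robust model would have avoided. This holds against every white-box attacker, under an unknown threat model. For every class, $\kappa$ is optimal as $\eta\to0$. It equals $\lfloor p/2\rfloor$ for linear detectors on $p$ features and is at most $W$ for ReLU networks with $W$ weights. For both, finitely many clean examples can replace knowledge of the distribution. In contrast, no finite number of attacks suffices in general to learn a robust linear classifier, or to retrain a single linear detector. When no suitable detector exists, $\Theta(d/\eta^2)$ attacked examples are necessary and sufficient to come within $\eta$ of the best trade-off in a class of VC dimension $d$.

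## 1. Introduction

Robust classifiers are usually less accurate on clean data than standard ones. For some distributions this is unavoidable [21], but common image datasets are separated well enough that it need not be [23].

Bai, Anderson, Kim, and Sojoudi [1] address this gap by freezing an accurate model $g$ and a robust model $h$ and training a *mixing network* to decide which one to trust. Their Theorem 4.1 shows that, on separated data, some mixing function attains the clean accuracy of $g$ and the robustness of $h$. That function is defined using the true label, so it has to be learned. They do so by training an adversary detector on attacks.

Detectors are routinely bypassed by attacks designed after the detector was trained [5]. Section 2.4 of [1] anticipates that sufficiently diverse training attacks will remedy this, and leaves open how much diversity is required. The general theory is discouraging. A class can be robustly learned from an attack oracle only if its Littlestone dimension is finite [17], which excludes even a single linear threshold.

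We show that, for the mixing problem, the cycle of attacking and retraining can be made to end, and we find its optimal length. The paper proceeds as follows.

- In Section 3, we train the detector on the successful attacks seen so far together with *decoys*, which are clean examples labeled as attacks. The resulting defense is breached at most $\kappa$ times (Theorem 3.6). For every class, this number is optimal (Theorem 3.7).
- In Section 4, we obtain the same guarantee for neural detectors from finitely many clean examples (Theorem 4.3). We then drop the assumption that a perfect detector exists (Theorem 4.4).
- In Section 5, we compute or bound $\kappa$ for common detectors and show that ordinary retraining has no finite guarantee.

The bound on breaches has three notable features.

- It does not depend on the threat model, the base classifiers, the number of labels, or the duration of the attack.
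- It does not grow as the tolerated loss of clean accuracy tends to zero.
- It needs no secrecy. Every deployed classifier is deterministic, and the attacker may see all the data used to build it.

Our results count attacks and examples. They do not give a polynomial-time method, because evaluating our detector requires solving standard, non-adversarial training problems.

## 2. Background and Related Works

### 2.1. Notations

We write $[n]=\{1,\dots,n\}$. Labeled examples $(X,Y)$ follow a distribution $\mathcal D$ concentrated on a set $\mathcal S\subseteq\mathcal Z\times[c]$. The base classifiers $g,h:\mathcal Z\to[c]$ are arbitrary. A *threat model* assigns to each $x$ a set $U(x)\ni x$ of perturbed inputs, such as an $\ell_p$ ball. Together these objects form a *task*. The task is *separated* if examples in $\mathcal S$ with different labels have disjoint sets $U(x)$.

A classifier $f$ is robust at $(x,y)$ if $f=y$ on $U(x)$. Its clean and robust errors are
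$$C(f)=\mathbb P[f(X)\ne Y],\qquad R(f)=\mathbb P[f\text{ is not robust at }(X,Y)].$$

Throughout, $\mathcal A$ is a family of subsets of $\mathcal Z$ with VC dimension $d\ge1$, possibly infinite. For a finite list $H$, we write $A(H)$ for the number of its entries that lie in $A$, and $H+z$ for the list with $z$ appended. As usual in learning theory, all events and suprema considered are assumed measurable.

### 2.2. Adaptive Smoothing

Adaptive smoothing mixes the output probabilities of $g$ and $h$ with weights $1-\alpha(z)$ and $\alpha(z)$ [1]. A later variant transforms the confidence of $h$ instead of training a detector [2]. We only need $\alpha(z)\in\{0,1\}$. A *gate* is a set $G\subseteq\mathcal Z$ of flagged inputs, and its mixed classifier is
$$f_G(z)=\begin{cases}h(z),&z\in G,\\ g(z),&z\notin G.\end{cases}$$
Define the *cost* of a gate and its *robustness loss* by
$$a(G)=\mathbb P[X\in G,\ g(X)=Y\ne h(X)],\qquad b(G)=\mathbb P[h\text{ is robust at }(X,Y)\text{ and }f_G\text{ is not}].$$
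It follows directly that
$$C(f_G)\le C(g)+a(G),\qquad R(f_G)\le R(h)+b(G).\tag{2.1}$$

**Definition 2.1.** The *exposed set* $E$ consists of all $z$ such that $z\in U(x)$ and $h(z)=y\ne g(z)$ for some $(x,y)\in\mathcal S$. A gate $A$ is *$\delta$-perfect* if $E\subseteq A$ and $a(A)\le\delta$.

Such a gate has $b(A)=0$. On a separated task, the function constructed in [1, Theorem 4.1] flags the perturbed inputs on which $g$ errs, and is therefore $0$-perfect.

Since $f_G(z)\in\{g(z),h(z)\}$, one may also take $g$ to be the fixed-weight mixed classifier of [1]. Its certified radii are then preserved by every gate.

### 2.3. Learning from Attacks

Montasser, Hanneke, and Srebro [17] introduced robust learning with an unknown threat model that is accessed through an attacker. Their upper bounds on the number of attacks are at least linear in the Littlestone dimension [14], as is the recent improvement in [16]. They also prove a lower bound, for every class, that diverges with this dimension. Our setting is theirs with $h$ available as a fallback.

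### 2.4. Detection and Abstention

Tramèr [20] converts a robust detector into a robust classifier at half the radius. His conversion uses the metric at prediction time, so it does not apply when the threat model is unknown.

The principle that a fallback option lets VC classes cope with arbitrary inputs is due to Goldwasser et al. [11] for batches and to Goel et al. [9] for sequences. The latter is the work closest to ours. With a known clean distribution, it bounds the total number of mistakes and clean abstentions over $T$ rounds by $O(d^2\log T)$. Later papers study unknown distributions [24, 4] and the agnostic setting [15]. To handle adaptive attackers, Yu and Blanchard [24] bound a growth function by counting sign patterns, as we do in Lemma 4.2.

These sequential models charge for the total number of clean abstentions, whereas we fix a budget for their rate. To our knowledge, the exact optimal number of mistakes under such a budget was not previously known for general classes. Our decoys adapt the random playouts used in online learning [18, 12].

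## 3. Using Clean Decoys to Anticipate Attacks

Consider the following interaction. The defender, who does not know $U$, deploys a gate $G$. The attacker inspects it and picks $(x,y)\in\mathcal S$ and $z\in U(x)$. The attack is a *breach* if
$$h(z)=y\ne f_G(z),$$
in which case $z\in E\setminus G$. After a breach, the defender is shown $z$ and may change its gate. The interaction continues indefinitely.

If there are $B$ breaches, the deployed classifiers make at most $B$ more mistakes than $h$ on the same inputs. The defender wants to keep $B$ small while using only gates of cost at most $\eta$. These gates need not belong to $\mathcal A$.

### 3.1. The Decoy Score

From a clean example $(X,Y)$, form a *decoy*, equal to $X$ if $g(X)=Y\ne h(X)$ and to a dummy symbol $*$ otherwise. No gate contains $*$. The law $\mu$ of a decoy thus satisfies $\mu(G)=a(G)$. In this section, the defender knows $\mu$.

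**Definition 3.1.** Fix a nonempty family of gates $\mathcal B$, an integer $m\ge1$, and $m'\in\{0,m\}$. Let $\omega=(V,V')$ consist of independent lists of $m$ and $m'$ i.i.d. decoys. For a list $H$ of past breaches, set
$$\Psi(H,\omega)=\max_{A\in\mathcal B}\big[A(H)+A(V)-A(V')\big].$$
The *decoy score* of $z$ is
$$q_H(z)=\mathbb E_\omega\big[\Psi(H+z,\omega)-\Psi(H,\omega)\big].\tag{3.1}$$

Computing $\Psi$ is ordinary binary training, with positive examples $H$ and $V$ and negative examples $V'$. The objective is integer-valued. Hence the difference in (3.1) is $1$ if some maximizer contains $z$, and $0$ otherwise. In other words, $q_H(z)$ is the probability that some optimally trained detector flags $z$.

Two quantities describe $\mathcal B$ on clean data. With $V$ and $V'$ both of length $m$, let
$$\Gamma_m=\mathbb E\max_{A\in\mathcal B}A(V),\qquad \rho_m(\mathcal B)=\frac1m\,\mathbb E\max_{A\in\mathcal B}\big[A(V)-A(V')\big].$$

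**Lemma 3.2.** *Let $\Lambda=\Gamma_m$ if $m'=0$, and $\Lambda=m\rho_m(\mathcal B)$ if $m'=m$.*

*(i) Every list $H$ satisfies $\int q_H\,d\mu\le\Gamma_m/m$.*

*(ii) Let $z_1,\dots,z_B$ be arbitrary, and put $H_t=(z_1,\dots,z_t)$. Then, for every $A\in\mathcal B$,*
$$\sum_{t=1}^B\big(1-q_{H_{t-1}}(z_t)\big)\le\Lambda+\#\{t:z_t\notin A\}.$$

*Proof.* (i) Let $V^+$ be a list of $m+1$ i.i.d. decoys independent of $V'$, and let $V^{(j)}$ be this list with entry $j$ removed. Suppose that $\hat A$ attains $\Psi(H,(V^+,V'))$. Removing entry $j$ lowers $\Psi$ by at most one, and does not lower it unless that entry lies in $\hat A$. Therefore
$$\sum_{j=1}^{m+1}\Big[\Psi\big(H,(V^+,V')\big)-\Psi\big(H,(V^{(j)},V')\big)\Big]\le\max_{A\in\mathcal B}A(V^+).$$
Each summand has expectation $\int q_H\,d\mu$, so this integral is at most $\Gamma_{m+1}/(m+1)$. The identity $mA(V^+)=\sum_jA(V^{(j)})$ gives $m\Gamma_{m+1}\le(m+1)\Gamma_m$, which proves (i).

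(ii) The scores telescope, and $\mathbb E\Psi(\emptyset,\omega)=\Lambda$. Thus
$$\sum_{t=1}^Bq_{H_{t-1}}(z_t)=\mathbb E\Psi(H_B,\omega)-\Lambda\ge A(H_B)+(m-m')\mu(A)-\Lambda\ge A(H_B)-\Lambda.$$
Subtracting from $B$ proves (ii). ∎

The score is therefore small on typical clean inputs whatever the attacker has done, and it can be small on only a few attacks from any one member of $\mathcal B$. We next turn it into a gate, leaving room for estimation error.

**Lemma 3.3.** *Let $m'=0$, let $k\ge0$ be an integer with $\Gamma_m\le k+\frac14$, and let $0<\gamma\le\frac1{4(k+1)}$. Suppose that after breaches $H$ the defender deploys a gate $G_H$ with*
$$\{q_H\ge3\gamma\}\subseteq G_H\subseteq\{q_H\ge\gamma\}.$$
*Then each gate has cost at most $(k+1)/(\gamma m)$. Moreover, at any time and for every $A\in\mathcal B$,*
$$B<k+1+\frac{L_A}{1-3\gamma},$$
*where $B$ is the number of breaches so far and $L_A$ is the number of them that lie outside $A$.*

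*Proof.* The cost bound follows from Lemma 3.2(i) and Markov's inequality. Each breach lies outside the current gate, so its score is below $3\gamma$. If $B\ge1$, Lemma 3.2(ii) gives
$$(1-3\gamma)B<k+\tfrac14+L_A\le(1-3\gamma)(k+1)+L_A.$$
The case $B=0$ is immediate. ∎

### 3.2. The Grid Dimension

It remains to find the least $k$ for which gates of small cost rarely contain more than $k$ decoys.

**Definition 3.4.** A *$k\times n$ grid* for $\mathcal A$ is a set of $kn$ distinct points, arranged in $k$ rows of $n$, with the following property. For every choice of one point from each row, some $A\in\mathcal A$ contains the chosen points and no other point of the grid. The *grid dimension* $\kappa=\kappa(\mathcal A)$ is the supremum of all $k\ge0$ for which $k\times n$ grids exist for every $n$.

A column of a $k\times2$ grid is shattered, so $\kappa\le d$. Any shattered set of $kn$ points is a grid, so $\kappa$ is finite exactly when $d$ is. Grids are a single-formula version of the ict-patterns that define Shelah's dp-rank in model theory [19, Chapter 4]. The case $\kappa=0$ is closely related to learning with one-sided error [13].

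Draw $m$ decoys and, independently, $N$ further decoys called *reference points*. Let $\pi_N(k,m)$ be the supremum over $\mu$ of the probability that some $A\in\mathcal A$ contains more than $k$ of the $m$ decoys and no reference point.

**Lemma 3.5.** *(i) If $k\ge\kappa$, then $\pi_N(k,m)\to0$ as $N\to\infty$, for each $m$.*

*(ii) If $d<\infty$ and $N\ge em^2$, then $\pi_N(2d,m)\le m/N$.*

*Proof.* (i) Put $r=k+1$, and choose $n\ge2$ such that no $r\times n$ grid exists. Draw decoys $V_1,\dots,V_{N+r}$. Call an $r$-element set $I\subseteq[N+r]$ an *edge* if $I=\{i:V_i\in A\}$ for some $A\in\mathcal A$.

This hypergraph has no complete $r$-partite subhypergraph with parts of size $n$. Indeed, suppose that it had one. For any two of its vertices, some edge contains the first but not the second. The corresponding points are therefore distinct and different from $*$, and they form an $r\times n$ grid.

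Erdős [8] proved that, for fixed $r$ and $n$, an $r$-uniform hypergraph on $v$ vertices with no such subhypergraph has $o(v^r)$ edges. (For $r=1$ this is immediate.) By exchangeability,
$$\mathbb P\big[\,[r]\text{ is an edge}\big]=\frac{\mathbb E[\text{number of edges}]}{\binom{N+r}{r}}\longrightarrow0,$$
uniformly in $\mu$. A union bound over the $\binom mr$ choices of $r$ decoys proves (i).

(ii) We may assume $m>2d$, since otherwise the probability is zero. Let $v=N+m$. Draw all $v$ points first, and then select uniformly which $m$ indices are the non-reference ones. By Sauer's lemma, $\mathcal A$ induces at most $(ev/d)^d$ sets of indices. Each set of size at least $2d+1$ lies within the selected indices with probability at most $(m/v)^{2d+1}$. Hence
$$\pi_N(2d,m)\le\Big(\frac{em^2}{dv}\Big)^d\frac mv\le\frac mN.\qquad∎$$

### 3.3. The Optimal Number of Breaches

**Theorem 3.6.** *Suppose that $\kappa<\infty$, and let $\eta\in(0,1]$. There are a number $\delta=\delta(\mathcal A,\eta)>0$ and a deterministic defender, using only $\mu$ and the past breaches, such that the following hold for every task and every attacker.*

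*(i) Every deployed gate $G$ has $a(G)\le\eta$, and hence $C(f_G)\le C(g)+\eta$.*

*(ii) At any time, every $A\in\mathcal A$ with $a(A)\le\delta$ satisfies $B<\kappa+1+(1+\eta)L_A$.*

*In particular, if $\mathcal A$ contains a $\delta$-perfect gate, then at most $\kappa$ breaches ever occur.*

*Proof.* Set
$$k=\kappa,\qquad\gamma=\frac{\eta}{6(k+1)},\qquad m=\Big\lceil\frac{6(k+1)^2}{\eta^2}\Big\rceil.$$
By Lemma 3.5, choose $N$ with $\pi_N(k,m)\le1/(8m)$. Let $\delta=1/(2N)$ and $\mathcal B=\{A\in\mathcal A:a(A)\le\delta\}$. If $\mathcal B$ is empty, the empty gate satisfies the theorem.

Otherwise, each member of $\mathcal B$ avoids $N$ reference points with probability at least $(1-\delta)^N\ge\frac12$. Conditioning on $V$ gives
$$\mathbb P\Big[\max_{A\in\mathcal B}A(V)>k\Big]\le2\pi_N(k,m)\le\frac1{4m}.$$
Since $A(V)\le m$, it follows that $\Gamma_m\le k+\frac14$.

Deploy $G_H=\{q_H\ge2\gamma\}$ with $m'=0$. Lemma 3.3 yields (i) and (ii), because $(k+1)/(\gamma m)\le\eta$ and $(1-3\gamma)^{-1}\le(1-\eta/2)^{-1}\le1+\eta$. A $\delta$-perfect gate contains every breach, so it has $L_A=0$. ∎

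Suppose that a $\delta$-perfect gate exists and that the attacker finds a breach whenever there is one. Then the process stops after at most $\kappa$ updates, and the final classifier is correct on every perturbed input on which $h$ is correct.

The tolerance $\delta$ may be very small. If $2d$ breaches are acceptable, the same proof with $k=2d$ and $N=8m^2$ gives $\delta$ of order $\eta^4/d^4$.

We now show that $\kappa$ cannot be improved for any class.

**Theorem 3.7.** *Let $k$ be an integer with $1\le k\le\kappa$, and let $\eta,\delta>0$. Consider any possibly randomized defender that knows $\mathcal D$, $g$, and $h$. There are a task with a $\delta$-perfect gate in $\mathcal A$ and a fixed sequence of $k$ attacks with the following property. With probability at least $1-3k^2\eta$, either the defender deploys a gate of cost above $\eta$ or all $k$ attacks are breaches.*

*If the defender sees $\mathcal D$ only through a fixed finite number of examples, the task can be taken to be separated, with a $0$-perfect gate in $\mathcal A$.*

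*Proof.* Take a $k\times n$ grid and a point $x_0$ outside it. Let $h\equiv2$, and let $g$ equal $1$ on the grid and $2$ elsewhere. Give mass $\frac12$ to $(x_0,2)$, and spread mass $\frac12$ uniformly over the grid with label $1$.

Choose $Z_t$ uniformly from row $t$, independently for $t\in[k]$. Set $U(x_0)=\{x_0,Z_1,\dots,Z_k\}$, and $U(z)=\{z\}$ for all other $z$. Then $E=\{Z_1,\dots,Z_k\}$. The gate supplied by Definition 3.4 contains $E$ and has cost $1/(2n)$, which is at most $\delta$ for large $n$.

Let attack $t$ be $Z_t$. It is a breach unless it lies in the current gate, and that gate is independent of $Z_t$. A gate of cost at most $\eta$ contains at most $2\eta kn$ grid points. Hence the probability that the gate has cost at most $\eta$ and contains $Z_t$ is at most $2k\eta$. Summing over $t$ gives $2k^2\eta$, and some fixed choice of the $Z_t$ does at least as well as the average.

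For the second statement, remove $Z_1,\dots,Z_k$ from the clean support and spread their mass over the rest of the grid. The task is now separated, and the gate above has cost zero. A sample of size $N$ can be coupled to agree with a sample from the original distribution, except with probability $N/n$. A gate of cost at most $\eta$ now contains at most $2\eta kn+k$ grid points. The bound becomes $2k^2\eta+(k^2+N)/n$, which is at most $3k^2\eta$ for large $n$. ∎

These two theorems concern the worst distribution. The decoy score also adapts to each individual distribution, even when $\kappa$ is infinite.

**Proposition 3.8.** *Fix $\mu$ and $\mathcal B$. Suppose that some deterministic defender uses only gates of cost at most $\eta\in(0,\frac14]$, and is breached at most $k$ times by every sequence contained in a single member of $\mathcal B$. Then a thresholded decoy score is breached at most $2k$ times by every such sequence, at cost at most $16(2k+1)^2\sqrt\eta$.*

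*Proof.* Present $2k+1$ independent decoys to the given defender, counting a point outside its current gate as a breach. If all of them lie in one member of $\mathcal B$, then at least $k+1$ fall inside the current gate. This has probability at most $\binom{2k+1}{k+1}\eta^{k+1}$. A union bound over subsets of $m$ decoys gives
$$\mathbb P\Big[\max_{A\in\mathcal B}A(V)>2k\Big]\le m^{2k+1}\eta^{k+1}.$$
Take $m=\lfloor1/(2\sqrt\eta)\rfloor\ge1/(4\sqrt\eta)$. Then $\Gamma_m\le2k+(m^2\eta)^{k+1}\le2k+\frac14$. Apply Lemma 3.3 with $2k$ in place of $k$ and $\gamma=1/(4(2k+1))$. ∎

The upper bounds use only the measure $\mu$ and the fact that breaches lie outside the current gate. They therefore also apply to detection without a robust model. Suppose that the true binary labeling lies in a class $\mathcal F$ of VC dimension $d$. Let $\mu$ be the law of $X$, and let $\mathcal A$ consist of the sets $\{f\ne g\}$ for $f\in\mathcal F$. If $C(g)\le\delta$, we obtain a detector that rejects at most an $\eta$ fraction of clean inputs and lets through at most $d$ misclassified inputs in total.

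## 4. Training the Gate from Data

### 4.1. Neural Detectors and Finitely Many Clean Examples

A white-box attacker can search for inputs at which an estimated score is inaccurate. The estimate must therefore be accurate at all inputs simultaneously. The following structure ensures this.

**Assumption 4.1.** The members of $\mathcal A$ are the sets $A_\theta=\{z:\Phi(\theta,\phi(z))\text{ holds}\}$ for $\theta\in\mathbb R^W$. Here $\phi:\mathcal Z\to\mathbb R^p$ is any fixed feature map, and $\Phi$ is a Boolean combination of sign conditions on at most $s$ polynomials of degree at most $r$, with $s,r\ge2$.

As in [1], $\phi$ may concatenate hidden features of the two base models. No continuity of $\phi$ is needed. A thresholded ReLU network with $W$ weights (including biases), $u$ units, and depth $L$ satisfies the assumption with $s\le(u+1)2^u$ and $r\le L+1$. To see this, enumerate its activation patterns.

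We use Warren's bound in the form given in [10]:
$$n\ge v\text{ polynomials of degree at most }r\text{ in }v\text{ variables have at most }(8ern/v)^v\text{ sign patterns}.\tag{4.1}$$
In particular, $d=O(W\log(sr))$.

**Lemma 4.2.** *Suppose that Assumption 4.1 holds, and that membership of a gate in $\mathcal B\subseteq\mathcal A$ depends only on which of $N$ fixed points it contains. Fix $H$, and let $\hat q_H$ be the average of the difference in (3.1) over $M$ independent copies of $\omega$. Then*
$$\mathbb P\Big[\sup_z|\hat q_H(z)-q_H(z)|>\gamma\Big]\le\beta$$
*for some $M$ polynomial in $W$, $p$, $\log(sr(N+|H|+2m))$, $1/\gamma$, and $\log(1/\beta)$.*

The proof is in Appendix A.

**Theorem 4.3.** *Suppose that Assumption 4.1 holds. Let $\eta,\beta\in(0,1)$ and $k\in\{\kappa,2d\}$. There is a defender that sees $\mathcal D$ only through $n(\mathcal A,\eta,\beta)<\infty$ clean examples and has the following guarantee on every task with a $0$-perfect gate in $\mathcal A$. Against any attacker, with probability at least $1-\beta$, all its gates have cost at most $\eta$ and at most $k$ breaches ever occur.*

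*The attacker may see every example as soon as it is drawn. For $k=2d$, the number of examples is polynomial in $W$, $p$, $\log(sr)$, $1/\eta$, and $1/\beta$.*

*Proof.* Set $\gamma=1/(4(k+1))$ and $m=\lceil4(k+1)^2/\eta\rceil$. Choose $N$ with $\pi_N(k,m)\le\beta/(8m)$. For $k=2d$, Lemma 3.5(ii) allows $N=\lceil8m^2/\beta\rceil$.

Draw $N$ reference points, and let $\mathcal B$ consist of the gates in $\mathcal A$ that avoid them all. The perfect gate belongs to $\mathcal B$ almost surely. Averaging over the reference points gives
$$\mathbb E(\Gamma_m-k)_+\le m\,\pi_N(k,m)\le\beta/8.$$
Hence $\Gamma_m\le k+\frac14$ except with probability $\beta/2$.

At the start, and after each of the first $k$ breaches, compute $\hat q_H$ from fresh decoys with $m'=0$, and deploy $\{\hat q_H\ge2\gamma\}$. Conditionally on the past, $H$ and $\mathcal B$ are fixed. Lemma 4.2 therefore makes each estimate uniformly accurate to within $\gamma$, except with probability $\beta/(2(k+1))$.

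Outside these exceptional events, Lemma 3.3 applies to all the deployed gates. It bounds their costs by $\eta$ and rules out a breach numbered $k+1$. ∎

Evaluating this gate takes at most $2M$ computations of $\Psi$. None of them involves a maximization over perturbations.

### 4.2. Training without a Perfect Gate

We now allow any task and any class, and compete with the best gate whose cost is at most a chosen level $a_0$. We assume that $\mathcal A$ contains at least one such gate.

Let $\mathsf{Att}$ be any randomized attack algorithm that maps a classifier $f$ and an example $(x,y)$ to a point of $U(x)$. Write
$$R_{\mathsf{Att}}(f)=\mathbb P\big[f(\mathsf{Att}(f,X,Y))\ne Y\big].$$
If $\mathsf{Att}$ succeeds whenever success is possible, then $R_{\mathsf{Att}}=R$.

Fix integers $T,J\ge1$. Use the decoy score with $\mathcal B=\{A\in\mathcal A:a(A)\le a_0\}$ and $m=m'=T$. Starting with $H$ empty, repeat the following for $t=1,\dots,T$.

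1. Form the gates $G_{t,j}=\{q_H\ge j/J\}$ for $j\in[J]$.
2. Draw a fresh example $(X_t,Y_t)$, and run $\mathsf{Att}$ on it against each $f_{G_{t,j}}$.
3. If some attack succeeds and none of the $J$ returned points is misclassified by $h$, append to $H$ a successful attack $z_t$ of smallest score.

Finally, output one of the $TJ$ gates, chosen uniformly at random.

**Theorem 4.4.** *For every task, the output $G$ satisfies the following bounds for every $A\in\mathcal A$ with $a(A)\le a_0$:*
$$\begin{aligned}
\mathbb E\,C(f_G)&\le C(g)+a_0+\rho_T(\mathcal A),\\
\mathbb E\,R_{\mathsf{Att}}(f_G)&\le R(h)+b(A)+\rho_T(\mathcal A)+1/J.
\end{aligned}$$
*Under Assumption 4.1, knowledge of $\mu$ can be replaced by a number of clean examples polynomial in $W$, $p$, $\log(sr)$, $T$, and $1/\gamma$. This adds $5\gamma$ to each bound.*

*Proof.* A point $z$ belongs to at most a $q_H(z)$ fraction of the $J$ gates in a round. By Lemma 3.2(i), their average cost is at most $\Gamma_T/T$. Since $\mathbb EA'(V')\le Ta_0$ for all $A'\in\mathcal B$, Jensen's inequality gives $\Gamma_T/T\le a_0+\rho_T(\mathcal B)$. Together with $\rho_T(\mathcal B)\le\rho_T(\mathcal A)$ and (2.1), this proves the first bound.

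Let $\ell_t$ be the fraction of successful attacks in round $t$. Let $e_t$ be the indicator that at least one of $h$ and $f_A$ is not robust at $(X_t,Y_t)$. Then $\mathbb Ee_t=R(h)+b(A)$.

In a round without an update, either no attack succeeded or $h$ was fooled. In both cases $\ell_t\le e_t$.

In a round with an update, every successful attack is a breach. Success against $G_{t,j}$ thus implies $j/J>q_H(z_t)$, where $H$ is the list before the update. It follows that
$$\ell_t\le1-q_H(z_t)+1/J.$$
Moreover, if $z_t\notin A$, then $f_A(z_t)=g(z_t)\ne Y_t$, so $e_t=1$. Apply Lemma 3.2(ii) to the rounds with an update, and add the remaining rounds, to obtain
$$\sum_{t=1}^T\ell_t\le\sum_{t=1}^Te_t+T\rho_T(\mathcal B)+T/J.$$
Each example is independent of the gates it is used to attack. The left side therefore has expectation $T\,\mathbb ER_{\mathsf{Att}}(f_G)$, which proves the second bound.

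For the last statement, estimate all costs in $\mathcal A$ to within $\gamma$, with failure probability $\gamma$, by VC uniform convergence. Let $\mathcal B$ consist of the gates with estimated cost at most $a_0+\gamma$. If the estimates are accurate, then $\mathcal B$ contains $A$ and its members have cost at most $a_0+2\gamma$.

In each round, replace $q_H$ by a fresh estimate from Lemma 4.2, with accuracy $\gamma$ and failure probability $\gamma/T$. If nothing fails, the bound on the average cost grows by at most $3\gamma$, and the bound on each $\ell_t$ by at most $\gamma$. The failures contribute at most $2\gamma$ to each expectation. ∎

The quantity $\rho_T(\mathcal A)$ is the usual generalization gap of the detector class on clean data, and it does not involve the threat model. Since $\rho_T(\mathcal A)=O(\sqrt{d/T})$ [22, Section 8.3], attacking $O(d/\eta^2)$ examples suffices for excess error $\eta$. Appendix B shows that this order is optimal.

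## 5. Examples and Comparisons

### 5.1. The Grid Dimension of Common Detectors

**Proposition 5.1.**

*(i) The gates on $\mathbb R^p$ that flag $z$ when $z_i>\theta_i$ for some $i$ have $\kappa=0$.*

*(ii) Half-spaces in $\mathbb R^p$ have $\kappa=\lfloor p/2\rfloor$.*

*(iii) Under Assumption 4.1, $\kappa\le W$.*

*Proof.* (i) Each point of a $1\times n$ grid must be the unique maximizer of some coordinate over the grid. Hence $n\le p$.

(ii) For $i\le\lfloor p/2\rfloor$, let row $i$ consist of $n$ points on the unit circle in coordinates $2i-1$ and $2i$. Choose one point from each row, and let $w$ be their sum. The half-space $\{z:\langle w,z\rangle\ge1\}$ contains exactly the chosen grid points.

Conversely, for fixed $p$ and $k$, half-spaces cut off $O(N^{\lfloor p/2\rfloor})$ subsets of size at most $k$ from $N$ points in general position [6]. General position can be assumed, because a sufficiently small perturbation preserves all such subsets. A $k\times n$ grid has $n^k$ of them. Thus $n^k=O((kn)^{\lfloor p/2\rfloor})$, and letting $n\to\infty$ gives $k\le\lfloor p/2\rfloor$.

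(iii) By (4.1), the class induces $O(N^W)$ subsets on $N$ points. The same counting gives $k\le W$. ∎

Thresholding fixed statistics thus requires no attacks, and a linear head on $p$ features requires exactly $\lfloor p/2\rfloor$. A deep network requires at most one attack per weight, with no factor for its depth.

### 5.2. Comparing with Ordinary Retraining

Our defender differs from ordinary retraining in two ways. It aims only to inherit the robustness of $h$, and it may use gates outside $\mathcal A$. Both differences are necessary. Part (i) below is a variant of the threshold lower bound in [17].

**Proposition 5.2.** *There is a random separated task in $\mathbb R^2$, with known $\mathcal D$, $g$, and $h$, in which some half-plane $A$ is $0$-perfect and has $R(f_A)=0$. There is also an attacker, which succeeds whenever possible, such that any procedure stopping after finitely many attacks almost surely fails in both of the following senses.*

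*(i) Its output classifier has robust error at least $\frac12$.*

*(ii) If its output is $f_G$ for a half-plane $G$, then $a(G)+b(G)\ge\frac12$.*

*Proof.* Give mass $\frac12$ each to $x_1=(0,0)$ with label $1$ and $x_2=(2,0)$ with label $2$. Let $h\equiv2$, and let $g$ equal $1$ everywhere except that $g(x_2)=2$. Let $Q$ be the set of rational points in the open unit disk. For a uniformly random unit vector $w$, put
$$A=\{z:\langle w,z\rangle>0\},\qquad U(x_1)=Q\setminus A,\qquad U(x_2)=\{x_2\}\cup(Q\cap A).$$
The task is separated, and $A$ has the stated properties. The attacker returns the first misclassified admissible point in a fixed enumeration of $Q\cup\{x_2\}$, or reports failure.

Fix the procedure's random seed. There are countably many finite sequences of replies, and hence countably many possible outputs.

A classifier with robust error below $\frac12$ determines $Q\cap A$, and therefore $w$. A half-plane $G$ with $a(G)+b(G)<\frac12$ excludes the origin and contains $Q\cap A$. Its boundary must then pass through the origin with inward normal $w$, so it also determines $w$.

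Each output therefore succeeds for at most one $w$ in each sense. A countable set of directions has probability zero, and Fubini's theorem completes the proof. ∎

On the same tasks, Theorem 4.3 and Proposition 5.1 give, with probability at least $1-\beta$, a gate with $a(G)\le\eta$ and $b(G)=0$ after at most one breach.

## 6. Conclusions

This paper determines how many successful attacks are needed to learn the mixing function whose existence was shown in [1]. For every detector class, the answer as the accuracy budget tends to zero is its grid dimension. One rule attains it: label some clean examples as attacks, and flag the inputs that optimally trained detectors flag sufficiently often. Without a perfect detector, the same score reaches the best trade-off in the class from an optimal number of attacked examples, up to a constant factor.

Two questions remain. We do not know whether finitely many clean examples suffice against a white-box attacker for every VC class, without Assumption 4.1. We also do not know when the decoy score can be computed, or distilled into a single network, in polynomial time.

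## Appendix A. Estimating the Decoy Score Uniformly

*Proof of Lemma 4.2.* Put $n=N+|H|+2m$ and fix $\omega$. Let $\Theta_\omega$ be the set of parameters $\theta$ for which $A_\theta$ belongs to $\mathcal B$ and attains $\Psi(H,\omega)$. Membership in $\Theta_\omega$ is determined by which of at most $n$ fixed points lie in $A_\theta$. It is therefore a Boolean combination of sign conditions on at most $sn$ polynomials in $\theta$.

The difference in (3.1) equals $1$ exactly when $u=\phi(z)$ satisfies
$$\exists\theta\in\mathbb R^W:\quad\theta\in\Theta_\omega\ \text{ and }\ \Phi(\theta,u).$$
This formula has one block of $W$ quantified variables, $p$ free variables, and at most $s(n+1)$ polynomials of degree at most $r$. By quantifier elimination [3, Theorem 14.16], it is equivalent to a quantifier-free formula in $u$ with at most $K$ polynomials of degree at most $K$, where $K=(srn)^{O(Wp)}$. We may take $K\ge p$.

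For any $\omega_1,\dots,\omega_M$, (4.1) now shows that the $M$ differences take at most $(8eK^2M)^p$ joint values as $z$ varies. The Vapnik–Chervonenkis inequality [7, Theorem 12.5] then gives
$$\mathbb P\Big[\sup_z|\hat q_H(z)-q_H(z)|>\gamma\Big]\le8\,(8eK^2M)^p\,e^{-M\gamma^2/32}.$$
Since $\log K=O(Wp\log(srn))$, the right side is at most $\beta$ for an $M$ of the stated size. ∎

## Appendix B. Optimality without a Perfect Gate

**Proposition B.1.** *For $T\ge d\ge1$, there are $\mathcal D$, $g$, $h$, and a class $\mathcal A$ of VC dimension $d$, all of whose gates have cost $a_0=\frac14$, with the following property. Suppose that a procedure knows these objects, learns $U(x)$ for at most $T$ examples, and outputs a gate $G$. Then, for some $U$ and some $A\in\mathcal A$,*
$$\mathbb E\big[C(f_G)+R(f_G)\big]\ge C(g)+a_0+R(h)+b(A)+\tfrac1{25}\sqrt{d/T}.$$

*Proof.* Take points $u_{i,j}$, for $i\in[d]$ and $j\in\{0,1\}$, each with label $1$ and mass $1/(4d)$. Take further points $x_1,\dots,x_N$, each with label $2$ and mass $1/(2N)$. Let $h\equiv2$, and let $g$ be correct on all these points. The class consists of the gates $A_\sigma=\{u_{i,\sigma_i}:i\in[d]\}$ for $\sigma\in\{0,1\}^d$.

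Set $U(u_{i,j})=\{u_{i,j},x_1\}$. No mixed classifier is robust at $u_{i,j}$, so both inequalities in (2.1) are equalities.

Put $\gamma=\frac13\sqrt{d/T}$ and choose $\sigma$ uniformly. Independently for each $n$, draw $I_n$ uniformly from $[d]$, and draw a bit $J_n$ that equals $\sigma_{I_n}$ with probability $(1+\gamma)/2$. Set $U(x_n)=\{x_n,u_{I_n,J_n}\}$. Since $g=h$ at each $x_n$, we may assume that $G$ contains no $x_n$.

Including $u_{i,j}$ in a fixed gate adds $1/(4d)$ to its cost. Excluding it adds $(1\pm\gamma)/(4d)$ to the expected robustness loss, with the plus sign when $j=\sigma_i$. Given $\sigma$, the pairs $(I_n,J_n)$ that the procedure did not inspect are independent of $G$. Consequently,
$$\mathbb E\big[a(G)+b(G)-a(A_\sigma)-b(A_\sigma)\big]\ge\frac{\gamma}{4d}\,\mathbb E|G\,\triangle\,A_\sigma|-\frac TN.$$

Changing one bit of $\sigma$ changes the law of $T$ inspected pairs by a Kullback–Leibler divergence of
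$$\frac Td\,\gamma\log\frac{1+\gamma}{1-\gamma}\le\frac{3T\gamma^2}{d}=\frac13.$$
By Pinsker's inequality, the total variation distance is below $\frac12$. Each of the $2d$ points $u_{i,j}$ therefore lies in $G\,\triangle\,A_\sigma$ with probability at least $\frac14$.

The expected excess is thus at least $\gamma/8-T/N$, which exceeds $\frac1{25}\sqrt{d/T}$ for large $N$. Some fixed $\sigma$ and $U$ attain at least this average. ∎
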